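# The Long-Horizon Limit of Input-Output-Data-Enhanced Robust Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holicki and Scherer bound the energy gain of an uncertain linear system by lifting it over the length of an input-output record and adding data-dependent multipliers. We ask what this bound converges to as the record grows. For a fixed number of stacked data vectors, its lower limit is at least the worst-case gain over the entire prior uncertainty set. The same holds for Toeplitz data if the signals are bounded and the noise keeps a margin to its amplitude bound and affects the reconstruction of the performance output. No choice of valid multipliers prevents this. With the standard repeated prior multipliers, a feasible data-free test and no idle uncertainty channel, the bound converges exactly to the data-free one. For noise-free Toeplitz data, we characterize the limit under rationality and interiority assumptions. For scalar scalings and nondegenerate systems, the noise-free bound approaches the true gain only if the very first samples already span the input space of the uncertainty.

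## 1. INTRODUCTION

Linear fractional representations (LFRs) make it possible to combine measured data with prior knowledge in one linear matrix inequality (LMI). Berberich et al. (2023) developed this idea for input-state data. Holicki and Scherer (2022), cited below as [HS], extended it to input-output data by lifting the system over the length $h$ of the record. In their example, the certified gain $\gamma_h$ falls from the data-free value $9.84$ to below $3$ at $h=40$, while the true gain is about $1.16$. This suggests two questions.

- What is the limit of $\gamma_h$ as $h\to\infty$?
- If it is not the true gain, can better multipliers close the gap?

We show that the test *forgets the data*. Suppose that it uses $o(h)$ stacked data vectors, or Toeplitz matrices of bounded data with noise that is nondegenerate and keeps a margin to its bound. Then it asymptotically certifies nothing below the worst-case gain over the prior set, whichever valid multipliers are used. For the prior multipliers of [HS] and under mild further assumptions, $\gamma_h$ returns exactly to the data-free bound (Theorem 8). The growth conditions in this result are sharp. Noise-free Toeplitz data behave differently, and Theorems 4 and 5 give their limit and an exactness criterion under assumptions stated there.

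It is known that more data can hurt if pointwise noise bounds are replaced by an energy bound (Bisoffi et al., 2021; Berberich et al., 2023). In those works, one multiplier per sample removes the effect. Peregudin and Dinh (2026) show that a short experiment can outperform all long ones if the noise energy budget grows with the length. Zeng et al. (2024) prove that a regularized data-driven LQR program converges to a trivial controller. Our obstruction differs in that it survives every choice of multipliers, and it occurs although longer records can only shrink the set of consistent parameters. To our knowledge, the limit of the lifted test has not been studied before.

The main proof hides a narrow-band perturbation in the noise, in the spirit of lower bounds in worst-case identification (Dahleh et al., 1993; Harrison et al., 1996). We also borrow shifted copies of a signal from Megretski and Treil (1993) and available storage from Willems (1972).

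*Outline.* Section 2 rewrites the test in terms of trajectories. Sections 3 and 4 treat noise-free and noisy data. Examples and conclusions follow in Sections 5 and 6.

*Notation.* We write $P[x]:=x^\top Px$ and identify a sequence with the power series $\sum_t s_t\lambda^t$. The relation $a\equiv_h b$ means that the first $h$ coefficients agree. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_1,\|\cdot\|,\|\cdot\|_\infty$ are the $\ell_1,\ell_2,\ell_\infty$ norms. Finally, $T_h(s)$ is the block lower triangular Toeplitz matrix with first block column $\mathrm{col}(s_0,\dots,s_{h-1})$.

## 2. THE LIFTED TEST

Consider the interconnection

$$
\begin{aligned}
x(k+1)&=Ax(k)+B_ww(k)+B_dd(k),\qquad w(k)=\Delta_*z(k),\\
o(k)&=C_ox(k)+D_{ow}w(k)+D_{od}d(k),\qquad o\in\{z,e,y\}.
\end{aligned}\tag{1}
$$

Here $d=\mathrm{col}(n,r)$ consists of the noise and a known input, $y$ is measured, and $\Delta_*$ lies in a known set $\mathbf\Delta$. We assume that (1) is well-posed and stable, with energy gain $\gamma_*$ from $d$ to $e$. Let $\gamma_{\rm wc}$ be the supremum of this gain over all $\Delta\in\mathbf\Delta$ that give a well-posed and stable loop. The open- and closed-loop transfer matrices are

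$$
G_{oi}:=D_{oi}+\lambda C_o(I-\lambda A)^{-1}B_i,\qquad H_{oi}:=G_{oi}+G_{ow}\Delta_*(I-G_{zw}\Delta_*)^{-1}G_{zi}.
$$

We fix a convex set $\mathbf P$ of multipliers with $P[\mathrm{col}(-\Delta^\top,I)]\preccurlyeq0$ for all $\Delta\in\mathbf\Delta$.

### 2.1 Dual Trajectories

The LMIs of [HS] are dual ones. By a *trajectory* we therefore mean a sequence $\phi_t=\mathrm{col}(\xi_t,v_t,f_t)$ with outputs $u,g$ that satisfies

$$
\begin{pmatrix}\xi_{t+1}\\u_t\\g_t\end{pmatrix}=
\begin{pmatrix}A&B_w&B_d\\C_z&D_{zw}&D_{zd}\\C_e&D_{ew}&D_{ed}\end{pmatrix}^{\!\top}\phi_t .
$$

Its *residual* is $\zeta:=v-\Delta_*^\top u$. We may regard $(\zeta,f)$ as the free input, in which case the state matrix is Schur stable. A trajectory is *from rest* if $\xi_0=0$, and then

$$
u=H_{zw}^\top\zeta+H_{ew}^\top f,\qquad g=H_{zd}^\top\zeta+H_{ed}^\top f .
$$

It is *finite* if it is from rest and a polynomial in $\lambda$. Finite trajectories can be multiplied by scalar polynomials. They are dense in the space $\mathcal T$ of square summable trajectories from rest, since a small reachable state can be steered to zero by a small input.

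### 2.2 Incorporating Data

Put $\hat B_{hi}:=(A^{h-1}B_i,\dots,B_i)$, $\hat C_{ho}:=\mathrm{col}(C_o,\dots,C_oA^{h-1})$ and $\hat D_{hoi}:=T_h(G_{oi})$. We suppose that Assumption 14 of [HS] holds with a fixed delay $\ell$. That is, for all $h>\ell$ and $\sigma:=h-\ell$,

$$
\ker\hat D_{hyw}\subset\ker O_h,\qquad O_h:=\begin{pmatrix}\hat B_{\sigma w}&0\\ \hat D_{\sigma ew}&0\end{pmatrix}.\tag{2}
$$

A hat on a dual signal denotes stacking in reversed time, as in $\hat v=\mathrm{col}(v_{\sigma-1},\dots,v_0)$. With $N:=(I_{\sigma n_z}\ 0)$, define two further signals of length $h$ by

$$
\hat\mu:=(O_h\hat D_{hyw}^+)^\top\mathrm{col}(\xi_0,\hat f),\qquad \hat\nu:=\hat D_{hyn}^\top\hat\mu+\hat D_{hzn}^\top N^\top\hat v .
$$

There are $m$ experiments. In the *stacked test*, each record $(x_*,r_*,y_*)$ contributes the entry

$$
(y_*-\hat C_{hy}x_*-\hat D_{hyr}r_*)^\top\hat\mu-(\hat C_{hz}x_*+\hat D_{hzr}r_*)^\top N^\top\hat v\tag{3}
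$$

to a vector $c$. In the *Toeplitz test*, the two vectors in parentheses are replaced by their Toeplitz matrices.

A noise multiplier $P_n$ *covers* the noise sequences $n=(n_1,\dots,n_m)$ if $P_n[\mathrm{col}(-\mathcal N^\top,I)]\preccurlyeq0$. Here $\mathcal N$ lists the stacked vectors $n_j$ or the matrices $T_h(n_j)$, respectively. The admitted noise multipliers must cover the true noise $n_*$, and we assume that they include zero.

The test of [HS, Theorem 15 and Remarks 7, 8, 16], with the dual performance index of their Lemma 12, asks for $X\succ0$, $\hat P$ and an admitted $P_n$ such that

$$
X[\xi_0]-X[\xi_\sigma]+\underbrace{\hat P[\mathrm{col}(\hat v,-\hat u)]+|\hat f|^2-\gamma^{-2}|\hat g|^2}_{=:F_h(\phi)}+P_n[\mathrm{col}(c,-\hat\nu)]>0\tag{4}
$$

for all nonzero trajectories on $[0,\sigma)$. Indeed, (4) is their LMI evaluated at $\mathrm{col}(\xi_0,\hat v,\hat f)$. We call the last summand the *data term* and distinguish three infima of feasible values of $\gamma$:

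- $\gamma_h$ uses the repeated multipliers $\hat P[\mathrm{col}(\hat v,-\hat u)]=\sum_{t<\sigma}P[\mathrm{col}(v_t,-u_t)]$ with $P\in\mathbf P$.
- $\underline\gamma_h$ uses *all* multipliers $\hat P$ for $\{I_\sigma\otimes\Delta:\Delta\in\mathbf\Delta\}$, as permitted by [HS, Remark 6].
- $\gamma_0$ is the data-free bound, with $\sigma=1$, $\hat P\in\mathbf P$ and no data term.

Summing the data-free inequality over time gives $\underline\gamma_h\le\gamma_h\le\gamma_0$.

Let $Z=(z_{*1},\dots,z_{*m})$ collect the signals $z$ of the experiments. It is needed only for our analysis.

**Lemma 1.** In the Toeplitz test, $c$ lists the first $h$ coefficients of $n_*^\top\nu-\lambda^\ell Z^\top\zeta$. Hence the data term is nonpositive if $P_n$ covers some $n$ with

$$
(n_*-n)^\top\nu\equiv_h\lambda^\ell Z^\top\zeta.\tag{5}
$$

**Proof.** For one experiment, the vectors in (3) equal $\hat D_{hyw}w_*+\hat D_{hyn}n_*$ and $z_*-\hat D_{hzw}w_*-\hat D_{hzn}n_*$. By (2),

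$$
\hat D_{hyw}^\top\hat\mu+\hat D_{hzw}^\top N^\top\hat v=\mathrm{col}(\hat u,0).
$$

Since $w_*(k)=\Delta_*z_*(k)$, the entry (3) equals $n_*^\top\hat\nu-z_*^\top N^\top\hat\zeta$. The same computation for the signals delayed by $j$ steps gives coefficient $h-1-j$ of the stated series. Under (5) we obtain $\mathrm{col}(c,-\hat\nu)=-\mathrm{col}(-\mathcal N^\top,I)\hat\nu$, which proves the second claim. ∎

### 2.3 A Basic Result on the Data-Free Test

For $\phi\in\mathcal T$, let

$$
J_{P,\gamma}(\phi):=\sum_tP[\mathrm{col}(v_t,-u_t)]+\|f\|^2-\gamma^{-2}\|g\|^2 .
$$

We use the same formula for square summable trajectories with $\xi_0\neq0$. For $\mathcal V\subset\mathcal T$, let $\gamma(\mathcal V)$ be the infimum of all $\gamma$ such that $J_{P,\gamma}\ge\delta\|\cdot\|^2$ on $\mathcal V$ for some $P\in\mathbf P$ and $\delta>0$.

**Lemma 2.** We have $\gamma(\mathcal T)=\gamma_0$. If $\gamma_0<\infty$ and $J_{P_k,\gamma}\ge-\delta_k\|\cdot\|^2$ on $\mathcal V$ with $P_k\in\mathbf P$ and $\delta_k\to0$, then $\gamma\ge\gamma(\mathcal V)$.

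**Proof.** For a Schur stable system, the strict KYP lemma (Rantzer, 1996) states that $J_{P,\gamma}\ge\delta\|\cdot\|^2$ holds on $\mathcal T$ for some $\delta>0$ if and only if the strict one-step inequality has a symmetric solution $X$. Setting $\zeta_0=0$ and $f_0=0$ in that inequality gives a Lyapunov inequality, so $X\succ0$. This proves the first claim.

For the second, take $(P',\gamma')$ with $J_{P',\gamma'}\ge\delta\|\cdot\|^2$. The form $J_{P,\gamma}$ is affine in $(P,\gamma^{-2})$. For $a\in(0,1)$ and large $k$, we have $(1-a)J_{P_k,\gamma}+aJ_{P',\gamma'}\ge\frac{a\delta}2\|\cdot\|^2$ on $\mathcal V$. Now let $a\to0$. ∎

## 3. NOISE-FREE DATA

In this section the experiments are fixed, $n_*=0$, and we use the Toeplitz test with $P_n=\mathrm{diag}(Q,0)$ and a free symmetric $Q$. Call a trajectory *silent on $[a,b)$* if

$$
Z^\top(\zeta_a+\lambda\zeta_{a+1}+\cdots)\equiv_{b-a}0 .
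$$

By Finsler's lemma, a quadratic form becomes positive definite after adding some $Q[c]$ if and only if it is positive definite on $\{c=0\}$. By Lemma 1, the test thus amounts to

$$
X[\xi_0]-X[\xi_\sigma]+F_h(\phi)>0\quad\text{for all }\phi\ne0\text{ that are silent on }[0,\sigma).\tag{6}
$$

Summation over blocks shows that (6) implies

$$
J_{P,\gamma}(\phi)\ge0\quad\text{if }\phi\in\mathcal T\text{ is silent on every }[j\sigma,(j+1)\sigma).\tag{7}
$$

### 3.1 Main Result

**Assumption 3.** The bound $\gamma_0$ is finite, and the following conditions hold.

(i) $Z=Z'U$ for a polynomial matrix $Z'$ and a square power series $U$ with $U(0)$ invertible.

(ii) Some trajectory from rest with $\zeta=0$ and polynomial $f$ satisfies $\sum_tP[\mathrm{col}(v_t,-u_t)]\le-\|P\|$ for all $P\in\mathbf P$.

Condition (i) holds for rational inputs, such as finitely supported ones. It also holds for one experiment with $x_*=0$ and an arbitrary scalar input. Condition (ii) is an interiority condition on $\Delta_*$, which holds in the setting of Subsection 3.2.

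Let $\mathcal B$ be the set of trajectories from rest with polynomial $(\zeta,f)$ that are silent on $[0,T)$ and on $[T,\infty)$ for some $T\ge0$. The time $T$ represents one boundary between lifted blocks. Its effect persists in the limit.

**Theorem 4.** Under Assumption 3, $\gamma_h\to\gamma(\mathcal B)$.

**Proof.** *Lower bound:* Let (6) hold with $P_h$ and a fixed $\gamma$ for infinitely many $h$. Given $\phi\in\mathcal B$ and large $h$, delay $\phi$ so that $T=\sigma$ and $\zeta$ vanishes from time $2\sigma$ on. Then (7) gives $J_{P_h,\gamma}(\phi)\ge0$. Applied to the trajectory in (ii), this shows that $P_h$ is bounded. Any accumulation point $\bar P$ satisfies $J_{\bar P,\gamma}\ge0$ on $\mathcal B$, so Lemma 2 gives $\gamma\ge\gamma(\mathcal B)$.

*Construction of $X$:* Suppose that $J_{P,\gamma}\ge2\delta\|\cdot\|^2$ on $\mathcal B$, and put $J':=J_{P,\gamma}-\delta\|\cdot\|^2$. Define

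$$
X[\xi]:=-\inf\{J'(\phi):\ \xi_0=\xi,\ (\zeta,f)\text{ polynomial},\ \phi\text{ silent on }[0,\infty)\}.
$$

Each competitor is the free response plus an element of a linear space on which $J'\ge\delta\|\cdot\|^2$. Hence $X$ is a finite quadratic form. The free response itself has $J'\le-\delta|\xi|^2$, so $X\succ0$. Every competitor $\phi'$, and every $\phi''$ from rest that is silent on $[0,\sigma)$, satisfy

$$
X[\xi_0']+J'(\phi')\ge0,\qquad J'_{[0,\sigma)}(\phi'')-X[\xi''_\sigma]\ge0,\tag{8}
$$

where the subscript restricts the sum. The second inequality holds because $\phi''$, continued by any competitor, lies in $\mathcal B$.

*Upper bound:* By (i), we may take $Z$ to be polynomial. Write $Z^\top$ in Smith form with right unimodular factor $\mathrm{col}(V_1,V)$, where $V$ corresponds to the zero columns. Let $(K_1\ K)$ be the inverse of this factor. Then $Z^\top K=0$. Moreover, there is a fixed $d$ such that silence on $[0,\sigma)$ implies $V_1\zeta\equiv_{\sigma-d}0$, and hence $\zeta\equiv_{\sigma-d}KV\zeta$. Increase $d$ so that $d\ge\deg K+\deg V$.

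Let $\phi$ be silent and of norm one on $[0,\sigma)$. By averaging, there is $\tau\in[d,\sigma-d)$ with $\sum_{t=\tau-d}^\tau|\phi_t|^2=O(1/\sigma)$. Let $\phi'$ start at $\xi_0$ with the inputs

$$
f':=f_{<\tau},\qquad \zeta':=K\,(V\zeta)_{<\tau},
$$

where the subscript denotes truncation. Then $\phi'$ is a competitor and agrees with $\phi$ before time $\tau$. From $\tau$ on, it is determined by $\phi_{\tau-d},\dots,\phi_\tau$, so by stability this part has norm $O(\sigma^{-1/2})$.

The difference $\phi'':=\phi-\phi'$ on $[0,\sigma)$ is silent and vanishes before $\tau$. By (8), the left-hand side of (6) is therefore at least

$$
\delta(\|\phi'\|^2+\|\phi''\|^2)-O(\sigma^{-1/2})\ge\delta/2-O(\sigma^{-1/2}),
$$

uniformly in $\phi$. This is positive for large $\sigma$. ∎

### 3.2 On Exactness

Let $\mathbf\Delta=\{\mathrm{diag}(\Delta_i):\|\Delta_i\|\le1\}$, and use the scalings $P[\mathrm{col}(v,-u)]=\sum_ip_i(|v^i|^2-|u^i|^2)$ with $p_i>0$. Choose a point $\lambda_*$ on the unit circle and a unit vector $f_*$ with $|H_{ed}(\lambda_*)^\top f_*|=\gamma_*$. Put $u_*:=H_{ew}(\lambda_*)^\top f_*$.

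**Theorem 5.** Suppose that $\|\Delta_{*i}\|<1$ and $u_*^i\ne0$ for all $i$, and that $H_{zd}^\top a\ne0$ for every constant vector $a\ne0$. If $Z(0)$ has full row rank, then $\gamma_h=\gamma_*$ for all $h>\ell$. Otherwise, $\inf_h\gamma_h>\gamma_*$.

**Proof.** If $Z(0)$ has full row rank, then silence means $\zeta=0$. For $\gamma>\gamma_*$, the bounded real lemma and sufficiently small $p_i$ give (6).

In either case, (6) implies (7). Applied to trajectories with $\zeta=0$, the latter gives a frequency-domain inequality. At $(\lambda_*,f_*)$, it yields

$$
\alpha\max_ip_i\le1-\gamma_*^2/\gamma^2,\qquad\alpha:=\min_i\big(|u_*^i|^2-|\Delta_{*i}^\top u_*^i|^2\big)>0 .
$$

In particular, $\gamma_h\ge\gamma_*$.

Now let $Z(0)^\top a=0$ with $a\ne0$. The trajectory from rest with $f=0$ and $\zeta=\lambda^{\sigma-1}a$ is silent on every block. Hence (7) gives $\gamma^{-2}\|g\|^2\le\|v\|^2\max_ip_i$, where $\|v\|$ and $\|g\|=\|H_{zd}^\top a\|>0$ do not depend on $h$. Together, the two inequalities imply $\gamma^2\ge\gamma_*^2+\alpha\|g\|^2/\|v\|^2$. ∎

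Under these assumptions, a single experiment always leaves a gap if $n_z\ge2$, regardless of its input and length.

## 4. NOISY DATA

We now allow the experiments and their number $m$ to depend on $h$. Define

$$
E_h^2:=\sum_{j\le m}\sum_{k<h}|z_{*j}(k)|^2,\qquad \Lambda:=G_{ew}G_{yw}^+H_{yn},
$$

with the pseudoinverse taken pointwise on the unit circle. The function $\Lambda$ describes how the noise corrupts the reconstructed effect of $w$ on $e$.

### 4.1 Main Result

**Assumption 6.** One of the following conditions holds.

(S) The stacked test is used and $m=o(h)$. The data may be noise-free.

(T) The Toeplitz test is used and $\Lambda$ is not almost everywhere zero. Every admitted $P_n$ covers all $n$ with $\max_j\|n_j-n_{*j}\|_\infty\le\eta_h$, where $\eta_h>0$ and $E_h=o(h\eta_h)$.

**Assumption 7.** The residuals $\zeta_t$ of the trajectories from rest with $v_t=\Delta_t^\top u_t$ and $\Delta_t\in\mathbf\Delta$ together span $\mathbb R^{n_z}$.

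Assumption 7 says that no uncertainty channel is idle. Both assumptions are discussed in Subsection 4.2.

**Theorem 8.** Let Assumption 6 hold.

(a) We have $\liminf_{h\to\infty}\underline\gamma_h\ge\gamma_{\rm wc}$.

(b) If, in addition, $\gamma_0<\infty$ and Assumption 7 holds, then $\lim_{h\to\infty}\gamma_h=\gamma_0$.

The proof needs two lemmas. The first deals with the fact that $\hat D_{hyw}^+$ need not be a Toeplitz matrix.

**Lemma 9.** For every finite $\phi$, there are a scalar polynomial $p\neq0$, an integer $k$ and a polynomial $\nu$ with the following property. For all $h$ and all scalar polynomials $b$ with $\deg b<\sigma-k$, the trajectory $bp\phi$ is supported in $[0,\sigma)$, and its signal $\nu$ from Subsection 2.2 equals $b\nu$. If $\zeta=0$, then $\nu=\lambda^\ell p\Lambda^\top f$ almost everywhere on the unit circle.

**Proof.** Applying (2) to polynomial vectors in $\ker G_{yw}$ and letting $h\to\infty$ shows that $\ker G_{yw}\subset\ker G_{ew}$ over $\mathbb R(\lambda)$. Put $\Gamma:=G_{yw}^\top$ and $\Gamma^\sim(\lambda):=G_{yw}(1/\lambda)$. Since $\Gamma^\sim=\Gamma^*$ on the unit circle, $\Gamma\Gamma^\sim$ and $\Gamma$ have the same rank and image. Hence there is a rational $\pi$ such that $\mu:=\Gamma^\sim\pi$ satisfies

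$$
\Gamma\mu=\lambda^\ell G_{ew}^\top f .
$$

Choose $p$ such that $p\pi$, $p\mu$ and $\nu:=p(G_{yn}^\top\mu+\lambda^\ell G_{zn}^\top v)$ are polynomials. Let $k$ bound their degrees and that of $p\phi$.

For a trajectory from rest, $\hat\mu$ is the unique vector in $\operatorname{im}\hat D_{hyw}$ that satisfies $\hat D_{hyw}^\top\hat\mu=\mathrm{col}(\hat D_{\sigma ew}^\top\hat f,0)$. In reversed time, $\hat D_{hyw}^\top$ multiplies by $\Gamma$ modulo $\lambda^h$. The matrix $\hat D_{hyw}$ multiplies by $\Gamma^\sim$, expanded in powers of $1/\lambda$, and keeps the polynomial part. For the trajectory $bp\phi$, the polynomial $bp\mu=\Gamma^\sim bp\pi$ thus has both required properties. This proves the first claim.

On the unit circle, $\mu=\lambda^\ell\Gamma^+G_{ew}^\top f$ almost everywhere. If $\zeta=0$, then $\lambda^\ell v=(I-\Delta_*^\top G_{zw}^\top)^{-1}\Delta_*^\top\Gamma\mu$. This gives $\nu=pH_{yn}^\top\mu$ and proves the second claim. ∎

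The next lemma is the core of the argument. It shows that the data term is of no help on narrow-band trajectories.

**Lemma 10.** Let Assumption 6 hold. Fix $\gamma$ and solutions of (4), with arbitrary lifted multipliers $\hat P$, along a sequence $h\to\infty$. For every finite $\phi$, there is a scalar polynomial $p\ne0$ with the following property. Given $\omega\in(0,\pi)$ and $\delta>0$, there are scalar polynomials $b_h$ such that

$$
\sum_tb_{h,t}b_{h,t+j}\to\cos j\omega\quad\text{for every }j\ge0\tag{9}
$$

and, for all large $h$, the trajectory $b_hp\phi$ is supported in $[0,\sigma)$ and satisfies $F_h(b_hp\phi)\ge-\delta$.

**Proof.** *Case (S):* Take $p=1$, $L:=\lfloor(\sigma-\deg\phi-1)/(2m+2)\rfloor\to\infty$ and $s:=\sum_{t<L}\cos(\omega t)\lambda^t$. The polynomials $b=s\sum_{j=0}^ma_j\lambda^{2jL}$ form a space of dimension $m+1$. Hence it contains some $b_h$ of norm one for which $b_h\phi$ satisfies the $m$ linear equations $c=\mathcal N_*^\top\hat\nu$, where $\mathcal N_*$ contains the true noise. The data term is then nonpositive, so $F_h(b_h\phi)\ge0$. The copies of $s$ are separated by $L$ zeros, and $\sum_ts_ts_{t+j}=\frac L2\cos j\omega+O(1)$. This gives (9).

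*Case (T), construction:* Since $\Lambda\neq0$, there is a finite trajectory $\phi^0$ with zero residual for which Lemma 9 gives $\nu^0\ne0$. Absorb the polynomials from Lemma 9 into $\phi^0$ and $\phi$. Choose a unit vector $a$ with $\theta:=a^\top\nu^0\ne0$, and put $\beta:=a^\top\nu$.

Let $\rho>0$ and $L:=\lfloor h/3\rfloor$. For a frequency $\omega_h$ to be chosen below, define

$$
s:=\sum_{t=0}^{L-1}\cos(\omega_ht)\lambda^t,\qquad \kappa:=\frac2L\sum_{t=1}^{L}\cos(\omega_ht)\lambda^t,\qquad \psi_\pm:=s(\rho\phi^0\pm\kappa\theta\phi).
$$

For large $h$, these trajectories are supported in $[0,\sigma)$, and their signals satisfy

$$
\zeta_\pm=\pm s\theta\kappa\zeta,\qquad a^\top\nu_\pm=s\theta(\rho\pm\beta\kappa).
$$

Let $q_j$ be $\lambda^\ell z_{*j}^\top\zeta$, truncated to $h$ coefficients. Then $\psi_\pm$ satisfies (5) with the noise

$$
n_{\pm,j}:=n_{*j}\mp a\,q_j\kappa\,(\rho\pm\beta\kappa)^{-1}\pmod{\lambda^h}.\tag{10}
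$$

*The noise (10) is covered:* Below, $C$ denotes constants independent of $h$. The series $\beta\kappa$ has no constant term, and its coefficients are bounded by $2\|\beta\|_1/L$. With $\alpha:=2\|\beta\|_1/(\rho L)$, the coefficients $\chi_t$ of $\rho(\rho\pm\beta\kappa)^{-1}$ therefore satisfy $\chi_0=1$ and $|\chi_t|\le\alpha\sum_{k<t}|\chi_k|$. Hence

$$
\sum_{t<h}|\chi_t|\le(1+\alpha)^h\le C.\tag{11}
$$

Let $S(q,\omega):=\sup_k|\sum_{t\le k}q_te^{i\omega t}|$. The Carleson–Hunt inequality (Hunt, 1968) states that $\int_0^{2\pi}S(q,\omega)^2d\omega\le C\|q\|^2$ with an absolute constant. We also have $\sum_j\|q_j\|^2\le\|\zeta\|_1^2E_h^2$. With $\vartheta_h:=E_h/(h\eta_h)+1/h\to0$, we can thus choose $\omega_h\in[\omega,\omega+\vartheta_h]$ such that

$$
\sum_jS(q_j,\omega_h)^2\le CE_h^2/\vartheta_h .
$$

Each coefficient of $q_j\kappa$ is bounded by $2/L$ times the modulus of a difference of two partial Fourier sums of $q_j$. Together with (11), this gives

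$$
\|n_{\pm,j}-n_{*j}\|_\infty\le\frac{C\,S(q_j,\omega_h)}{L}\le\frac{CE_h}{h\sqrt{\vartheta_h}}\le C\sqrt{\vartheta_h}\,\eta_h\le\eta_h
$$

for all $j$ and all large $h$.

*Conclusion:* Lemma 1 and (4) now give $F_h(\psi_\pm)\ge0$. Adding the two inequalities cancels all cross terms, whatever $\hat P$ is. The multiplier term is nonpositive on $s\phi^0$, because its residual vanishes. Therefore

$$
F_h(s\kappa\theta\phi)\ge-F_h(\rho s\phi^0)\ge-\rho^2L\|f^0\|_1^2 .
$$

The product formula for cosines gives, uniformly for $0\le t\le2L$,

$$
(s\kappa)_t=\frac{\min\{t,2L-t\}}L\cos\omega_ht+O(1/L).
$$

Summation by parts then yields $\sum_t(s\kappa)_t(s\kappa)_{t+j}=\frac L3\cos j\omega_h+O(1)$. Thus $b_h:=s\kappa/\|s\kappa\|$ satisfies (9), and $F_h(b_h\theta\phi)\ge-4\rho^2\|f^0\|_1^2$ for large $h$. It remains to take $\rho$ small. The polynomial $p$ is $\theta$ times the factor absorbed into $\phi$. ∎

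**Proof of Theorem 8.** Let (4) be feasible with a fixed $\gamma$ along a sequence $h\to\infty$. Put $W(\phi):=\sum_t\phi_t\phi_t^\top$. For finite $\phi$, property (9) implies

$$
W(b_hp\phi)\to|p(e^{i\omega})|^2\,W_\omega(\phi),\qquad W_\omega(\phi):=\operatorname{Re}\phi(e^{i\omega})\phi(e^{i\omega})^*.\tag{12}
$$

*Part (a):* Let $\Delta\in\mathbf\Delta$ give a well-posed and stable loop with transfer matrix $H^\Delta$ from $d$ to $e$. For polynomial $f$, the trajectory from rest with $v=\Delta^\top u$ is rational. A nonzero scalar polynomial multiple $\phi$ of it is therefore finite. Every multiplier term is nonpositive on $b_hp\phi$. Lemma 10 with $\delta\to0$ and (12) give

$$
|H^\Delta(e^{i\omega})^\top f(e^{i\omega})|\le\gamma|f(e^{i\omega})|
$$

for all but finitely many $\omega\in(0,\pi)$, and for all by continuity. The value $f(e^{i\omega})$ can be any complex vector, so the gain of $H^\Delta$ is at most $\gamma$. Hence $\gamma\ge\gamma_{\rm wc}$.

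*Part (b):* Now $\hat P$ is generated by some $P_h\in\mathbf P$. Since $\gamma_h\le\gamma_0$, it suffices to show $\gamma\ge\gamma_0$.

Let $\mathcal L$ be the span of the matrices $W(\phi)$ with $\phi$ finite. By density, it contains $W(\mathcal T)$. Write $J_{P_h,\gamma}(\phi)=\operatorname{tr}\Sigma_hW(\phi)$ with $\Sigma_h\in\mathcal L$, and put $\tau_h:=1/(1+\|\Sigma_h\|)$. Along a subsequence, $\tau_h\to\tau$ and $\tau_h\Sigma_h\to\Sigma\in\mathcal L$.

Lemma 10 and (12) give $\operatorname{tr}\Sigma W_\omega(\phi)\ge0$ for almost all $\omega$. Since $W(\phi)=\frac1\pi\int_0^\pi W_\omega(\phi)\,d\omega$, the form $J(\phi):=\operatorname{tr}\Sigma W(\phi)$ is nonnegative on finite trajectories, and thus on $\mathcal T$. If $\tau>0$, then $\Sigma_h\to\Sigma/\tau$, and Lemma 2 gives $\gamma\ge\gamma_0$.

It remains to exclude $\tau=0$, in which case $\|\Sigma\|=1$. Call $\phi\in\mathcal T$ admissible if $v_t=\Delta_t^\top u_t$ with $\Delta_t\in\mathbf\Delta$. For such $\phi$ we have $J_{P_h,\gamma}(\phi)\le\|f\|^2$, so $J(\phi)=0$. Since $J\ge0$, its zeros form a linear space. This space contains the responses to impulses in $f$ with $\zeta=0$.

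Now take a residual $\zeta_t$ as in Assumption 7. Continue its trajectory after time $t$ with $\zeta=0$ and $f=0$, and form a second trajectory by also setting $\zeta_t=0$. Both are admissible, so $J$ vanishes on their difference, which is the response to the impulse $\zeta_t$. By shift invariance and Assumption 7, $J$ vanishes on all impulse responses and hence on all finite trajectories. This forces $\Sigma=0$, a contradiction. ∎

**Remark 11.** In the situation of part (b), if some horizon improves on $\gamma_0$, then $\inf_h\gamma_h$ is attained at a finite horizon. All sufficiently long records give strictly worse bounds than that horizon does.

### 4.2 On Assumptions 6 and 7

Suppose that the multipliers cover all noise of amplitude at most $\varepsilon$, and that the true noise has amplitude at most $\varepsilon-\eta$ for some $\eta>0$. Bounded inputs and initial states give $E_h=O(\sqrt{mh})$. The covering and growth conditions in (T) then hold with $\eta_h=\eta$ whenever $m=o(h)$, however small $\varepsilon$ is.

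The multipliers of [HS, Remark 16] need less. By the Cauchy–Schwarz inequality, they cover every $n$ whose running root mean square $(\frac1k\sum_{t<k}|n(t)|^2)^{1/2}$ never exceeds $\varepsilon$. It is therefore enough that the running root mean square of $n_*$ stays below $\varepsilon-\eta$. For one experiment with independent noise that is uniform on $[-\varepsilon,\varepsilon]$, such an $\eta>0$ exists almost surely by the law of large numbers.

We have $\Lambda\ne0$ if $G_{ew}\ne0$ and $G_{yw}=H_{yn}K$ for some rational $K$, because then $\Lambda K=G_{ew}$. Such a $K$ exists, for instance, if $H_{yn}$ has full row rank.

Assumption 7 holds for a well-posed LFR with independent, non-repeated interval parameters if no column of $H_{ew}$ vanishes. Indeed, some trajectory with zero residual has $u_t^i\ne0$. Changing parameter $i$ at time $t$ then produces a nonzero residual along the $i$-th coordinate axis.

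## 5. EXAMPLES

*Sharpness.* Consider the static system $z=r$, $e=w$, $y=w+n$ with $\mathbf\Delta=[-1,1]$, $\Delta_*=0$ and $\mathbf P=\{\mathrm{diag}(p,-p):p>0\}$. Here $\ell=0$, $\Lambda=1$, $\gamma_*=0$ and $\gamma_{\rm wc}=\gamma_0=1$. Take $r_*=(a,0,0,\dots)$ with $a>0$, and $n_*=0$. Let

$$
t_h:=\|T_h(1,1,\dots)\|=\frac1{2\sin(\pi/(4h+2))}.
$$

Use the Toeplitz test with any class of multipliers that cover all noise of amplitude at most $\varepsilon$ and that includes $q\,\mathrm{diag}(I,-\varepsilon^2t_h^2I)$ for $q\ge0$. Then

$$
\gamma_h=\min\{1,\varepsilon t_h/a\}.\tag{13}
$$

To see this, note that $u=\nu=f$, $|\hat g|=|\hat v|$ and $c=-a\hat v$. For $\gamma>\varepsilon t_h/a$, inequality (4) holds with $(a\gamma)^{-2}<q<(\varepsilon t_h)^{-2}$ and small $p$. Conversely, take the constant noise $n=\min\{\varepsilon,a/t_h\}$ and set $\hat v=-T_h(n)^\top\hat f/a$, where $\hat f$ attains the norm of $T_h(n)^\top$. Both multiplier terms are then nonpositive, so $\gamma$ must exceed the right-hand side of (13).

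The first sample already shows that $|\Delta_*|\le\varepsilon/a$. Nevertheless, $\gamma_h$ increases strictly with $h$ until it reaches $\gamma_0$. Since $E_h=a$ and $t_h\sim2h/\pi$, the choice $a=\varepsilon h$ gives the limit $2/\pi<\gamma_{\rm wc}$. Thus $o(h\eta_h)$ cannot be replaced by $O(h\eta_h)$ in (T). Similarly, $m=h$ linearly independent noise-free inputs make the stacked test exact, so $o(h)$ cannot be replaced by $O(h)$ in (S).

*A noise-free gap.* Let $x(k+1)=r(k)$, $z=\mathrm{col}(r,x)$ and $e=y=w^1+w^2$. Take two scalar blocks as in Subsection 3.2, with $\Delta_*=0$, $x_*=0$ and $r_*(0)\ne0$. Two samples identify $\Delta_*$. Silence means $v^1+\lambda v^2\equiv_\sigma0$, and (6) becomes

$$
(X-\gamma^{-2})\xi_0^2+p_1|\hat v^1|^2+p_2|\hat v^2|^2-X(v^2_{\sigma-1})^2+(1-p_1-p_2)|\hat f|^2>0 .
$$

This holds if and only if $\gamma^{-2}<X<p_2$ and $p_1+p_2<1$. Hence $\gamma_h=1$ for all $h\geq1$, strictly between $\gamma_*=0$ and $\gamma_{\rm wc}=2$.

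*The satellite of [HS].* This example has $\ell=1$, a bounded reference and two interval parameters that both affect the tracking error. The output $y$ consists of the reference and one measured angle, so $G_{yw}$ and $H_{yn}$ have the same one-dimensional image. By Subsection 4.2, Theorem 8(b) applies whenever the running root mean square of the noise keeps a margin to $\varepsilon$. For such noise, each of the three decreasing rows in the table of [HS], continued in $h$, converges to the data-free bound, reported there as $9.8433$. We have not computed the horizon at which the rows turn upward.

## 6. CONCLUSIONS

Under Assumption 6, the lifted test asymptotically certifies no gain below the worst case over the prior set, regardless of the multipliers. Under the additional assumptions of Theorem 8(b), its standard form returns exactly to the data-free bound. Noise-free Toeplitz data can retain a benefit, but in the setting of Theorem 5 they give the true gain only if their first samples already do. The lifting horizon should therefore be treated as a tuning parameter, separate from the length of the record.

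We leave open the location of the best horizon and the exact limit for the larger classes of lifted multipliers, for which Theorem 8(a) gives only a lower bound.
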